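# A sharp detection threshold for layers of a pseudorandom graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-layer subsampling model with a *deterministic* parent $G_0$ of density $p$. Each layer retains the edges of $G_0$ independently with probability $s$ and is then randomly relabeled. Assuming only near-regularity and an eigenvalue bound, we prove that, up to a sharp threshold, a layer is within total variation distance $n^{-\Omega(1)}$ of $\mathcal G(n,ps)$. In this range, every isomorphism-invariant property of Erdős–Rényi graphs therefore transfers to percolation on $G_0$. For near-Ramanujan parents with $p=n^{-\alpha+o(1)}$ and $0<\alpha<1/3$, the threshold is $nps=\varrho^{-1}(1/\alpha)$, where $\varrho$ is the densest-subgraph function. For the Paley graph, it lies at $n\log_2 n$ retained edges. For every constant $nps$, we also find the exact exponent in the required eigenvalue bound.

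## 1 Introduction

In the standard model of correlated networks, several unlabeled layers are subsampled from one parent. The parent is usually an Erdős–Rényi graph, and impossibility proofs average over its edges. An actual network is a single fixed graph. We ask how much of a fixed parent remains visible in its layers. We show that for a pseudorandom parent there is a sharp threshold below which only the edge density is visible, even to an observer who knows the parent.

**Models.** Fix a graph $G_0$ on $V=[n]$ with adjacency matrix $A$ and density $p=|E(G_0)|/\binom n2$. Let $s=s(n)\in(0,1)$, and put $q=ps$ and $\lambda=nps$.

$H_0$ (*independence*): the layers $G_1,\dots,G_m$ are independent samples of $\mathcal G(n,q)$.

$H_1$ (*subsampled*): take independent uniform permutations $\Pi_1,\dots,\Pi_m\in S_n$. Given these, each pair $uv$ is an edge of $G_i$ with probability $sA_{\Pi_i(u)\Pi_i(v)}$, independently over pairs and layers.

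**Problem statement.** Write $P_m$ and $Q_m$ for the laws of the layers under $H_0$ and $H_1$. We want to know when $\mathrm{TV}(P_m,Q_m)$ tends to $0$ and when it tends to $1$. For $m=1$, the first outcome means that percolation on $G_0$ can be coupled with $\mathcal G(n,q)$ so that the two graphs are isomorphic with high probability (w.h.p.).

### 1.1 Background and related work

For two layers of a hidden Erdős–Rényi parent, Wu, Xu and Yu [16] found the detection threshold in the dense regime. Ding and Du [9] showed that for $p=n^{-\alpha+o(1)}$ it is $nps^2=\varrho^{-1}(1/\alpha)$. Ochoa [15], whose paper is our starting point, extended their test to $m$ layers. Ameen and Hajek [3] proved converse bounds for several layers and for two unequal retention rates. Setting one rate to $1$ corresponds to disclosing a random parent. These lower bounds rely on the independence of the parent's edges. A related question for kernels on the sphere is studied in [14].

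Percolation on pseudorandom graphs has been studied one property at a time; see [13, Section 4.8]. Examples are the giant component [6, 11] and Hamiltonicity [7, 10]. Those results allow more general parents than ours, but they do not compare the full laws. Janson's equivalence theorem [12] compares labeled models with close edge probabilities, which is not the situation here. There are also embedding theorems for pseudorandom graphs [1, 8]. In the notation below, the one for spanning graphs of maximum degree $\Delta$ requires roughly $\beta\le np^{3\Delta/2}$.

Write $\mathcal E(U)$ for the set of edges of a graph inside $U$. We use two known results.

**Proposition 1.1** (Anantharam and Salez [4, Theorems 1 and 3]). *There is a continuous nondecreasing function $\varrho$ such that, for each constant $\lambda>0$:*

1. *In $\mathcal G(n,\lambda/n)$, $\max_{U\ne\emptyset}|\mathcal E(U)|/|U|\to\varrho(\lambda)$ in probability.*
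2. *Suppose random $n$-vertex graphs converge locally in probability to the Poisson$(\lambda)$ Galton–Watson tree, and let $\tau>\varrho(\lambda)$. Then a unit load on each edge can be split between its endpoints so that the fraction of vertices with total load above $\tau$ tends to $0$ in probability.*

**Proposition 1.2** (Ding and Du; see [9] and [15, Proposition 1.2]). *The function $\varrho$ is strictly increasing on $(1,\infty)$. For constant $\lambda>1$, the maximum in Proposition 1.1 is attained w.h.p. by a set of size $\Omega(n)$.*

We also use the standard facts that $\varrho(\lambda)\ge\lambda/2$, that $\varrho(\lambda)\le1$ for $\lambda<1$, and that $\varrho(\lambda)\sim\lambda/2$ as $\lambda\to\infty$.

### 1.2 Our contribution

Let $J$ be the all-ones matrix. Call a graph of density $p$ a *$(p,\beta)$-graph* if
$$\|A-p(J-I)\|_{\rm op}\le\beta$$
and all its degrees are within $pn^{2/3}$ of $p(n-1)$. This includes every regular graph whose nontrivial eigenvalues are at most $\beta-1$ in absolute value. Define its *effective size* by
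$$N=n^2p/\beta^2 .$$

**Theorem 1.3.** *For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ such that the following holds for large $n$. Let $G_0$ be a $(p,\beta)$-graph with $p\le1-\varepsilon$ and $N\ge n^\varepsilon$. If*
$$\max\{3,\varrho(\lambda)\}\,\log(1/p)\le(1-\varepsilon)\log N,\tag{1}$$
*then $\mathrm{TV}(P_m,Q_m)\le mn^{-\delta}$ for every $m$.*

The matching positive result needs no pseudorandomness.

**Theorem 1.4.** *Fix $\varepsilon>0$. Suppose that $A$ has at most $N_0$ distinct rows, where $N_0\to\infty$; one may always take $N_0=n$. If $\lambda\ge2$ and*
$$\varrho(\lambda)\log(1/p)\ge(1+\varepsilon)\log N_0,$$
*then w.h.p. $\mathcal G(n,q)$ is not isomorphic to a subgraph of $G_0$. In particular, $\mathrm{TV}(P_1,Q_1)\to1$.*

Call a $(p,\beta)$-graph *near-Ramanujan* if $\beta\le n^{o(1)}\sqrt{np}$.

**Corollary 1.5.** *Let $G_0$ be near-Ramanujan and fix $\varepsilon>0$. Put*
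$$\lambda_*=\begin{cases}\varrho^{-1}(1/\alpha)&\text{if }p=n^{-\alpha+o(1)},\ 0<\alpha<1/3,\\[2pt] 2\log n/\log(1/p)&\text{if }n^{-o(1)}\le p\le1-\varepsilon.\end{cases}$$
*If $\lambda\le(1-\varepsilon)\lambda_*$, then there is $\delta>0$ such that $\mathrm{TV}(P_m,Q_m)\to0$ for all $m\le n^\delta$. If $\lambda\ge(1+\varepsilon)\lambda_*$, then $\mathrm{TV}(P_1,Q_1)\to1$.*

**Corollary 1.6.** *Fix $\lambda,\varepsilon>0$, and let*
$$\gamma(\lambda)=\max\Big\{2,\ \frac{1+\varrho(\lambda)}2\Big\}.$$
*Every sequence of $(p,\beta)$-graphs with $p=n^{-\Omega(1)}$ and $\beta\le np^{\gamma(\lambda)+\varepsilon}$ satisfies $\mathrm{TV}(P_1,Q_1)\to0$. This fails with exponent $\gamma(\lambda)-\varepsilon$, even for regular graphs.*

The constant $3$ in (1) is forced by Alon's triangle-free graphs [2], which are near-Ramanujan with $\alpha=1/3$. Our results concern a given parent. They do not determine the threshold for the hidden random parent of [15].

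## 2 Detecting the parent

We first prove Theorem 1.3. Throughout, $n$ is large and $C$ denotes a constant depending only on $\varepsilon$. Deleting edges independently cannot increase total variation. We may therefore increase $s$, if necessary, and assume $\varrho(\lambda)\ge3$. Set
$$r=(1+\tfrac\varepsilon2)\varrho(\lambda),\quad \eta=n^{-\varepsilon^2/16},\quad \ell=\log n,\quad \mu=\frac\beta{np},\quad \kappa=\frac{\mu^2}p=\frac1{Np^2}.$$
Comparing the operator and Frobenius norms gives $\beta^2\ge(n-1)p(1-p)$, so $N\le2n/\varepsilon$. Together with (1), this yields
$$Np^r\ge\eta^{-8},\quad \mu\le\eta^4p,\quad \kappa\le\eta^8p,\quad np^3\ge\eta^{-7},\quad 1\le\lambda\le C\ell.\tag{2}$$
Let $W=A/p-(J-I)$ and $M=W/n$. Then
$$\|M\|_{\rm op}\le\mu,\quad |M_{xy}|\le\frac1{np},\quad \sum_y|M_{xy}|\le3,\quad \Big|\sum_yM_{xy}\Big|\le n^{-1/3},\quad \sum_{x,y}M_{xy}=0.\tag{3}$$

Write $P=P_1$, $Q=Q_1$ and $L=dQ/dP$. As in [9, 16], we discard layers with overly dense subgraphs. Let $\mathcal S$ be the event that $|\mathcal E(U)|\le r|U|$ for all $U$, and $|\mathcal E(U)|\le2|U|$ whenever $|U|\le\eta n$.

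**Theorem 2.1.** *We have $Q[\mathcal S^c]\le n^{-1/2}$ and $\mathbb E_P[L^2\mathbf 1_{\mathcal S}]\le1+n^{-\Omega(1)}$.*

**Lemma 2.2.** *Theorem 1.3 follows from Theorem 2.1.*

*Proof.* By Cauchy–Schwarz,
$$\mathbb E_P|L-1|\le Q[\mathcal S^c]+\big(\mathbb E_P[L^2\mathbf 1_{\mathcal S}]-1+2Q[\mathcal S^c]\big)^{1/2}=n^{-\Omega(1)}.$$
Since $G_0$ is fixed, $P_m=P^{\otimes m}$ and $Q_m=Q^{\otimes m}$. Total variation is subadditive over products. □

**Subsampled case.** We bound $Q[\mathcal S^c]$. For a set $U$ of $k$ parent vertices, the expected number of retained edges inside $U$ is at most $\lambda k\omega_k/2$, where
$$\omega_k=\min\{k/n+\mu,\ k/(np)\}.$$

A minimal set with more than $2k$ edges has $k\ge6$, and contains a spanning tree and $k+2$ further edges. The parent has maximum degree at most $2np$, so it contains at most $n(8np)^{k-1}$ trees on $k$ vertices. Such a set therefore exists with probability at most
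$$n(8\lambda)^{k-1}(3\lambda\omega_k/2)^{k+2}\le n(12\lambda^2\omega_k)^{k+2}.$$
We have $\omega_k\le n^{-1/2}$ for $k\le n^{1/6}$, and $12\lambda^2\omega_k\le1/2$ for $k\le n/(50\lambda^2)$. Hence, with probability $1-O(n^{-2})$, every set of size at most $n/(50\lambda^2)$ has $|\mathcal E(U)|\le2|U|$. This range includes all sizes up to $\eta n$.

For larger $k$ there are at most $(150\lambda^2)^k$ sets. Since $r\ge(1+\varepsilon/2)\lambda/2$, the Chernoff bound shows that each has more than $rk$ edges with probability at most $\exp(-\lambda k/C)$. This suffices when $\lambda$ exceeds a large constant.

Otherwise, pass to a subsequence on which $\lambda\to\lambda_0$. All parent degrees are $(1+o(1))np$ and $s\to0$. Breadth-first exploration from two random roots thus shows that the layer converges locally in probability to the Poisson$(\lambda_0)$ tree. Put
$$\tau=(1+\varepsilon/4)\varrho(\lambda_0),\qquad \Psi=\max_U\big(|\mathcal E(U)|-\tau|U|\big).$$
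The variable $\Psi$ is at most the sum of the degrees of the vertices with load above $\tau$. The expected sum of squared degrees is $O(n)$, so Proposition 1.1 and Cauchy–Schwarz give $\Psi/n\to0$ in probability. Changing one edge changes $\Psi$ by at most $1$, so $\operatorname{Var}\Psi=O(n)$ by the Efron–Stein inequality. A linear-size set with more than $r|U|$ edges forces $\Psi=\Omega(n)$, which has probability $O(1/n)$. This proves the first claim of Theorem 2.1.

**Independent case.** We have $L=\mathbb E_\pi L_\pi$, where $\pi$ is uniform in $S_n$ and
$$L_\pi(G)=\prod_e\Big(1+W_{\pi e}\frac{G_e-q}{1-q}\Big).$$
Here $e$ ranges over unordered pairs and $G_e$ is the edge indicator. For $\sigma\in S_n$, put $\xi_e=W_eW_{\sigma e}$ and $t=q/(1-q)$, and define
$$K(\sigma)=\mathbb E_P[L_{\rm id}L_\sigma]=\prod_e(1+t\xi_e),\qquad K_{\mathcal S}(\sigma)=\mathbb E_P[L_{\rm id}L_\sigma\mathbf 1_{\mathcal S}],\qquad X=\frac1n\sum_e\xi_e.$$
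By symmetry, $\mathbb E_P[L^2\mathbf 1_{\mathcal S}]=\mathbb EK_{\mathcal S}(\sigma)$ for uniform $\sigma$.

The proof has two parts. First we discard permutations with large $|X|$. The eigenvalue bound makes each strongly matched vertex cost about $1/N$ in probability, whereas on $\mathcal S$ it gains at most $p^{-r}$. For small $|X|$ we replace $K$ by a polynomial, in the spirit of [5], and estimate its mean by counting subgraphs. The parameters are
$$z=\ell^{-6},\qquad k_0=\eta^3np,\qquad x_0=2z\ell^2k_0,\qquad D=\lfloor k_0/\ell^2\rfloor .$$

For $v\in V$ and $S\subseteq V$, let $Z_v(S)=n^{-1}\sum_{u\in S}\xi_{uv}$, with $\xi_{vv}=0$. Given $\sigma|_S$, we can write $Z_v(S)=f(\sigma v)$, where $f(y)=\sum_{u\in S}M_{y,\sigma u}W_{vu}$. Whatever $\sigma|_S$ is, (3) gives
$$\sum_yf(y)^2\le\mu^2\sum_uW_{vu}^2\le3n\kappa.\tag{4}$$
Also, $\sum_u(\xi_{uv}/n)^2\le3/(np^3)\le3\eta^7$ for every $\sigma$. If $S'$ keeps each element of $S$ independently with probability $\tau$, Hoeffding's inequality therefore gives
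$$\mathbb P_{S'}\big[|Z_v(S')-\tau Z_v(S)|>\eta\big]\le n^{-2}.\tag{5}$$

Among the sets containing $\{v:Z_v(V)\ge z\}$, let $H(\sigma)$ maximize $n^{-1}\sum_{e\subseteq H}\xi_e-z|H|$, with ties broken by a fixed rule. Write $H=H(\sigma)$. Adding or removing one vertex shows that
$$\max\{Z_v(V),Z_v(H)\}\ \text{ is at least } z \text{ for } v\in H,\ \text{ and at most } z\text{ for }v\notin H.\tag{6}$$
For $v\in H$, let the *level* $\zeta_v$ be this maximum rounded down to a number of the form $2^iz$ with $i\ge0$. Since $\zeta_v\le3/p$, there are $O(\ell)$ possible levels. Finally, put
$$Y=\frac1n\sum_{e\not\subseteq H}\xi_e.$$

**Lemma 2.3.** *Fix a nonempty set $H$ and levels $(\zeta_v)_{v\in H}$. The probability that $\sigma$ produces this set and these levels is at most $\prod_{v\in H}(C\ell^3\kappa/\zeta_v^2)$.*

*Proof.* Let $k=|H|$. At the cost of a factor $2^k$, fix sets $S_v\in\{V,H\}$ and consider the event $\mathcal A$ that $Z_v(S_v)\ge\zeta_v$ for all $v\in H$.

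Assign the vertices independently to $V_1,V_2,V_3$ with probabilities $1/\ell$, $1-2/\ell$, $1/\ell$. Fix $\sigma\in\mathcal A$. By the Chernoff bound, Markov's inequality and (5), with probability at least $1/2$,
$$|V_3|\ge\frac n{2\ell},\qquad |H\setminus V_2|\le\frac{8k}\ell,\qquad Z_v(S_v\cap V_1)\ge\frac{\zeta_v}{2\ell}\ \text{ for all }v\in H.$$
It thus suffices, up to a factor $2$, to fix a partition with the first two properties and bound the probability of the third over $\sigma$.

Reveal $\sigma$ on $V_1$, and then on $H\cap V_2$ one vertex at a time. At least $n/(2\ell)$ images are available at each step. By (4), at most $12n\kappa\ell^2/\zeta_v^2$ of them satisfy the requirement at $v$. The probability is therefore at most
$$\prod_{v\in H\cap V_2}\frac{24\ell^3\kappa}{\zeta_v^2}.$$
Each factor of this form is at least $n^{-2}$. Extending the product to all of $H$ costs at most $n^{16k/\ell}=\exp(16k)$. □

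**Lemma 2.4.** *For every fixed set $H$ and every $y\ge0$,*
$$\mathbb P[H(\sigma)=H,\ Y\ge y]\le\exp\big(k_0-y/(2z)\big).$$

*Proof.* List $H$ first, and order the other vertices by independent uniform times $\tau_v\in[0,1]$. Let $Z_v^-$ be $Z_v$ evaluated on the predecessors of $v$.

If $H(\sigma)=H$, then $Y=\sum_{v\notin H}Z_v^-$. For such $\sigma$ and $v\notin H$, the mean of $Z_v^-$ given $\tau_v$ is
$$(1-\tau_v)Z_v(H)+\tau_vZ_v(V)\le z,$$
by (6). By (5), all these $Z_v^-$ are at most $2z$ with probability at least $1/2$. The probability in the lemma is thus at most
$$2\,\mathbb P\Big[\sum_{v\notin H}\min\{Z_v^-,2z\}\ge y\Big],$$
where both $\sigma$ and the order are random.

Reveal $\sigma|_H$, and then the pairs $(v,\sigma v)$ in order. When $j$ pairs remain, the next is uniform on $R\times R'$, where $R$ and $R'$ are the unused vertices and unused images. By (4), the conditional second moment of $Z_v^-$ is at most $3n\kappa/j$. Its conditional mean has absolute value
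$$\frac1{nj^2}\Big|\sum_{u\notin R}(W\mathbf 1_R)_u(W\mathbf 1_{R'})_{\sigma u}\Big|\le\frac{n\mu^2}j\le\frac{n\kappa}j.$$
Apply $\exp(\min\{a,1\})\le1+a+a^2$ with $a=Z_v^-/(2z)$. The conditional exponential moment at this step is at most $\exp(n\kappa/(z^2j))$. Markov's inequality now gives the bound
$$2\exp\big(2n\kappa\ell/z^2-y/(2z)\big),$$
and $n\kappa\ell/z^2=o(k_0)$ by (2). □

**Lemma 2.5.** *Let $H=H(\sigma)$, $k=|H|$, and $a_v=\min\{1/p,\ \ell^2\zeta_v/z\}$ for $v\in H$. Put $r_k=2$ if $k\le\eta n$, and $r_k=r$ otherwise. Then*
$$K_{\mathcal S}(\sigma)\le\Phi(\sigma):=\exp\big(2\lambda\max\{Y,0\}+k+k_0\big)\prod_{v\in H}a_v^{r_k}.$$

*Proof.* Let $\mathcal I=\{e:A_e=A_{\sigma e}=1\}$. Directly from the definition,
$$K_{\mathcal S}(\sigma)=K_0\sum_{G\subseteq\mathcal I,\ G\in\mathcal S}\theta^{|E(G)|},\qquad \theta=\frac{s^2(1-q)}{q(1-s)^2},\qquad K_0=\frac{(1-s)^{2p\binom n2}}{(1-q)^{\binom n2}}.$$
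Put $q'=\theta p^2=q(1+O(s))$. Then $\log K_0\le-q'\binom n2+O(\lambda^2/p)$.

Set $a_v=1$ outside $H$. For $G\in\mathcal S$, each set $U=\{v:\log a_v>h\}$ with $h\ge0$ lies in $H$ and spans at most $r_k|U|$ edges. Integrating over $h$ gives
$$\prod_{uv\in E(G)}\min\{a_u,a_v\}\le\prod_va_v^{r_k}.$$
Consequently,
$$K_{\mathcal S}(\sigma)\le K_0\prod_va_v^{r_k}\cdot\exp\Big(\sum_{uv\in\mathcal I}\frac\theta{\min\{a_u,a_v\}}\Big).\tag{7}$$

Write $W(S)=\sum_{e\subseteq S}W_e$, so that $W(V)=0$ and $|W(S)|\le\mu n|S|/2$. Note that $\theta\mathbf 1_{e\in\mathcal I}=q'(1+W_e)(1+W_{\sigma e})$. Split the sum in (7) into three parts.

- Pairs not inside $H$ contribute exactly $q'\big(\binom n2-\binom k2-W(H)-W(\sigma H)+nY\big)$.
- Pairs inside $H$ with minimum $1/p$ contribute at most $\theta p\sum_{e\subseteq H}A_e=q'\big(\binom k2+W(H)\big)$.
- Charge each other pair to an endpoint $v$ attaining the minimum, so that $a_v=\ell^2\zeta_v/z$. By (3), $\theta\deg_{\mathcal I}(v)\le q'n(2+2\zeta_v)$. Each $v\in H$ thus receives $O(\lambda/\ell^2)=o(1)$.

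The total is at most $q'\binom n2+q'nY+o(k)$. Since $q'n\le2\lambda$ and $\lambda^2/p=o(k_0)$, the lemma follows. □

**Lemma 2.6.** *Both $\mathbb P[|X|>x_0]$ and $\mathbb E[K_{\mathcal S}\mathbf 1_{|X|>x_0}]$ are at most $2\exp(-k_0)$.*

*Proof.* Write $k=|H(\sigma)|$ and $k'=\max\{k,k_0\}$. Let $\mathcal B$ be the event that $Y>z\ell^2k'$ or $k>k_0$. We claim that
$$\mathbb E[\Phi\mathbf 1_{\mathcal B}]\le\exp(-k_0).\tag{8}$$

First suppose $Y>z\ell^2k'$. Since $\lambda z\to0$, summing Lemma 2.4 over unit intervals gives, for each fixed $H$,
$$\mathbb E\big[\exp(2\lambda Y);\ H(\sigma)=H,\ Y>z\ell^2k'\big]\le\exp(-\ell^2k'/4).$$
There are at most $n^k$ sets of size $k$, and $\prod_va_v^{r_k}\le p^{-rk}\le n^{2k}$. This case contributes $o(\exp(-k_0))$.

Next suppose $k>k_0$ and $Y\le z\ell^2k$. Then $\Phi\le\exp(3k)\prod_va_v^{r_k}$. Moreover,
$$a_v^{r_k}/\zeta_v^2\le\ell^4z^{-2}p^{2-r_k}.$$
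Summing Lemma 2.3 over sets and levels bounds the contribution of size $k$ by
$$\Big(\ell^{C}\,\frac nk\,\kappa\,p^{2-r_k}\Big)^k.$$
By (2), the base is at most $\ell^C\eta^5$ for $k_0<k\le\eta n$. For $k>\eta n$, it is at most $\ell^C/(\eta Np^r)\le\ell^C\eta^7$. This proves (8).

Outside $\mathcal B$, the bound $|\xi_e|\le(W_e+2)/p$ gives
$$X\le z\ell^2k_0+k_0\Big(\frac\mu p+\frac{k_0}{np}\Big)\le x_0.$$
As $\Phi\ge\max\{1,K_{\mathcal S}\}$, (8) handles the event $X>x_0$.

The proofs of Lemmas 2.3 and 2.4, of (8), and of the last display remain valid with $-\xi$ in place of $\xi$. Hence $\mathbb P[X<-x_0]\le\exp(-k_0)$. On that event, $K_{\mathcal S}\le K\le\exp(tnX)\le1$. □

Let $K_D$ be the part of $\prod_e(1+t\xi_e)$ of degree at most $D$ in $t$. The next estimate is proved in Appendix A.

**Lemma 2.7.** $\mathbb EK_D(\sigma)\le1+n^{-\Omega(1)}$.

*Proof of Theorem 2.1.* Only the second claim remains. Suppose $|X|\le x_0$. Then
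$$\sum_e\xi_e^2\le p^{-2}\sum_e(W_e+2)(W_{\sigma e}+2)\le p^{-2}(nX+2n^2)\le3n^2/p^2.$$
For complex $u$ we have $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$. On the circle $|w|=2$, (2) therefore gives
$$\Big|\prod_e(1+wt\xi_e)\Big|\le\exp\big(4\lambda x_0+C\lambda^2/p^2\big)=\exp(o(D)).$$
By Cauchy's coefficient estimate, $|K-K_D|\le2^{-D}\exp(o(D))\le\exp(-D/2)$.

For every $\sigma$ we have $t|\xi_e|\le1$, so $|K_D|\le n^{2D}=\exp(o(k_0))$. Lemma 2.6 now yields
$$\mathbb EK_{\mathcal S}\le\mathbb EK_D+\exp(-D/2)+2(n^{2D}+1)\exp(-k_0).$$
Lemma 2.7 completes the proof. □

*Proof of Theorem 1.4.* We use a union bound, as in [9, 15]. Condition on the number of edges of $G\sim\mathcal G(n,q)$, which is w.h.p. $T=(1+o(1))\lambda n/2$. A fixed set of at most $p\binom n2$ pairs contains $a$ or more of these edges with probability at most $\binom Tap^a$. On a fixed set of $k$ vertices, the relabelings of $G_0$ induce at most $N_0^k$ distinct graphs. By passing to subsequences, we may assume that $\lambda\to\infty$ or that $\lambda$ converges.

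If $\lambda\to\infty$, then $T=(1+o(1))\varrho(\lambda)n$, and $G$ embeds with probability at most $N_0^np^T\to0$.

Otherwise, by monotonicity and continuity, we may lower $\lambda$ slightly to a constant. By Propositions 1.1 and 1.2, w.h.p. some set $U$ of size $k\ge cn$, for a constant $c>0$, satisfies
$$|\mathcal E(U)|\log(1/p)\ge(1+\varepsilon/2)k\log N_0.$$
The probability that $G$ has such a set and embeds in $G_0$ is at most
$$\sum_{k\ge cn}\binom nkN_0^k\,2^T\,N_0^{-(1+\varepsilon/2)k}\to0.$$
Under $H_1$, every layer embeds in $G_0$. □

### 2.1 Implications

*Proof of Corollary 1.5.* Here $\log N=(1+o(1))\log n$. Apply Theorem 1.3, and Theorem 1.4 with $N_0=n$. Use the strict monotonicity of $\varrho$ in the first regime and $\varrho(\lambda)\sim\lambda/2$ in the second. □

*Proof of Corollary 1.6.* The hypothesis gives $N\ge p^{-\max\{3,\varrho(\lambda)\}-2\varepsilon}$, so Theorem 1.3 applies.

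If $\varrho(\lambda)\le3$, take Alon's regular triangle-free graphs [2]. They have $p=\Theta(n^{-1/3})$ and $\beta=O(n^{1/3})=O(np^2)$. Their layers have no triangles, so $\mathrm{TV}(P_1,Q_1)\ge1-\exp(-\lambda^3/6)-o(1)$.

If $\varrho(\lambda)>3$, choose $b$ slightly below $\varrho(\lambda)$. Take a Cayley graph of $\mathbb Z_2^k$, with $n=2^k$, in which each nonzero element is a generator independently with probability $n^{-1/b}$. Bernstein's inequality for each character gives, w.h.p.,
$$\beta=O(\sqrt{np\log n})=np^{(1+b)/2-o(1)}.$$
Theorem 1.4 gives $\mathrm{TV}(P_1,Q_1)\to1$. □

One can also take such a Cayley graph on $N_0$ vertices and replace each vertex by $n/N_0$ twins. The result has at most $N_0$ distinct rows and $N=N_0^{1-o(1)}$. Thus the dependence on $N$ in (1) is sharp also when $N$ is a smaller power of $n$.

**Transference.** Under (1), every isomorphism-invariant event has the same probability, up to $n^{-\delta}$, in percolated $G_0$ and in $\mathcal G(n,q)$. This covers the critical scaling limits of components, cores, the chromatic number and spectral statistics. Giving the edges independent uniform arrival times extends the coupling to the whole graph process. For the Paley graph, $p=1/2$ and $\beta=\sqrt n/2$. The coupling then lasts until average degree $(2-\varepsilon)\log_2n$, which is beyond the hitting times for connectivity and Hamiltonicity.

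**Spanning subgraphs.** Under (1), $G_0$ contains a spanning copy of $\mathcal G(n,q)$ w.h.p., because this event has probability $1$ under $Q$. In particular, the Paley graph contains almost every $n$-vertex graph with $\lfloor(1-\varepsilon)n\log_2n\rfloor$ edges. By Theorem 1.4, no graph of density $1/2$ does so with $1+\varepsilon$ in place of $1-\varepsilon$.

**Many layers.** By convexity, Theorem 1.3 also holds for a parent drawn from any distribution on graphs satisfying its hypotheses, even if the parent is disclosed. On the other hand, the variance of a layer's edge count differs under the two hypotheses by a factor $(1-s)/(1-q)$. For $\lambda\ge1$, Chebyshev's inequality for the empirical variance shows that $m\gg s^{-2}$ layers suffice for detection. So, as $\lambda$ falls through $\lambda_*$, the number of layers needed jumps from $1$ to $n^{\Theta(1)}$.

For alignment, no number of layers suffices.

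**Corollary 2.8.** *Under the hypotheses of Theorem 1.3, for any $m\ge2$, every estimator of $\Pi_1$ or of $\Pi_2^{-1}\Pi_1$ is correct on at most $n^{1-\Omega(1)}$ vertices in expectation.*

*Proof.* As before, we may increase $s$. Reveal $\Pi_2,\dots,\Pi_m$. By independence, the task becomes that of estimating $\pi=\Pi_1$ from $G=G_1$.

Let $\pi'$ be a posterior sample, and let $\mathcal F$ be the set of permutations with at least $k_0$ fixed points. The triple $(G,\pi,\pi')$ has density $L_\pi L_{\pi'}/L$ with respect to $P$ and two uniform permutations. Hence
$$\mathbb P[\pi'\pi^{-1}\in\mathcal F]\le Q[\mathcal S^c]+Q[L<1/2]+2\,\mathbb E[K_{\mathcal S}\mathbf 1_{\mathcal F}].$$
The second term is at most $\mathrm{TV}(P,Q)$. By Lemma 2.6 and $K\le\exp(tnX)$, the last expectation is at most $2\exp(-k_0)+\exp(2\lambda x_0)/\lceil k_0\rceil!$. The expected fraction of fixed points of $\pi'\pi^{-1}$ is therefore
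$$\frac1n\sum_{v,y}\mathbb E\big[\mathbb P[\pi(v)=y\mid G]^2\big]=n^{-\Omega(1)}.$$
By Cauchy–Schwarz, the expected fraction of correct values of any estimator is at most the square root of this quantity. □

## References

[1] P. Allen, J. Böttcher, H. Hàn, Y. Kohayakawa and Y. Person. Blow-up lemmas for sparse graphs. arXiv:1612.00622.

[2] N. Alon. Explicit Ramsey graphs and orthonormal labelings. *Electronic Journal of Combinatorics*, 1:R12, 1994.

[3] T. Ameen and B. Hajek. Converse bounds for multiple graph alignment and correlation detection based on last matching. arXiv:2608.14450, 2026.

[4] V. Anantharam and J. Salez. The densest subgraph problem in sparse random graphs. *Annals of Applied Probability*, 26(1):305–327, 2016.

[5] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein and I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. In *NeurIPS*, 2022.

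[6] B. Bollobás, C. Borgs, J. Chayes and O. Riordan. Percolation on dense graph sequences. *Annals of Probability*, 38, 2010.

[7] Y. Chen, Y. Chen, J. Han and J. Zhao. Robustness for expander graphs. arXiv:2511.00404, 2025.

[8] D. Conlon, J. Fox and Y. Zhao. Extremal results in sparse pseudorandom graphs. *Advances in Mathematics*, 256, 2014.

[9] J. Ding and H. Du. Detection threshold for correlated Erdős–Rényi graphs via densest subgraph. *IEEE Transactions on Information Theory*, 69, 2023.

[10] A. Frieze and M. Krivelevich. Hamilton cycles in random subgraphs of pseudo-random graphs. *Discrete Mathematics*, 256, 2002.

[11] A. Frieze, M. Krivelevich and R. Martin. The emergence of a giant component in random subgraphs of pseudo-random graphs. *Random Structures & Algorithms*, 24, 2004.

[12] S. Janson. Asymptotic equivalence and contiguity of some random graphs. *Random Structures & Algorithms*, 36, 2010.

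[13] M. Krivelevich and B. Sudakov. Pseudo-random graphs. arXiv:math/0503745.

[14] C. Mao, Y. Wu and J. Xu. Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998, 2026.

[15] D. Ochoa. A detection threshold for correlated multi-graphs. MIT UROP+ paper, 2026.

[16] Y. Wu, J. Xu and S. H. Yu. Testing correlation of unlabeled random graphs. *Annals of Applied Probability*, 33, 2023.

## A Appendix

We prove Lemma 2.7. A *pattern* is a graph $F$ on $[v]$ without isolated vertices, where $2\le v\le k_0=\eta^3np$. Define
$$h(F)=\sum_{x:[v]\to V\text{ injective}}\ \prod_{ab\in E(F)}M_{x_ax_b}.$$
A *small tree* is a tree component with at most $\ell$ vertices. Let $j$ be the number of small trees of $F$. Let $g$ be the number of edges minus the number of vertices, summed over the components that are not trees. Thus $|E(F)|\le v+g-j$. By deleting $g$ edges we obtain a *skeleton* $F^\circ$, whose components have the same vertex sets and are trees or unicyclic.

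Write $\sigma=\pi'\pi^{-1}$ with $\pi,\pi'$ independent and uniform. Expanding over sets $E$ of pairs gives
$$\mathbb EK_D=\sum_{|E|\le D}t^{|E|}\Big(\mathbb E_\pi\prod_{e\in E}W_{\pi e}\Big)^2.$$
Group the sets $E$ by their $v\le2D$ covered vertices. Using $\binom nv\le(3n/v)^v$, $n(n-1)\cdots(n-v+1)\ge(n/2)^v$ and $tn\le2\lambda$, we get
$$\mathbb EK_D-1\le\sum_{v,j,g}\Sigma_{v,j,g},\qquad \Sigma_{v,j,g}=(C\lambda)^{v+g}\,v^{-v}n^{g-j}\sum_Fh(F)^2,\tag{9}$$
where the last sum is over patterns with parameters $v,j,g$.

We majorize $M$ by $B=M+2J/n$. Its entries satisfy
$$\max\{|M_{xy}|,1/n\}\le B_{xy}\le2/(np),$$
and its row sums lie in $[1,3]$. By interlacing, all its eigenvalues except the largest lie in $[-\mu,\mu]$. Since $\operatorname{tr}B^2\le6/p$,
$$\operatorname{tr}B^c\le3^c+6\mu^{c-2}/p\le4^c\qquad(c\ge3).\tag{10}$$

To handle injectivity, order the vertices of $F$ and let $\nu_b(x)$ be the number of $a<b$ with $x_a=x_b$. Then
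$$\mathbf 1\{x\text{ injective}\}=\prod_b(1-\nu_b(x))=\sum_\phi(-1)^{|\phi|}\mathbf 1\{x_b=x_{\phi(b)}\text{ for all }b\in\operatorname{dom}\phi\}.\tag{11}$$
The first equality holds because the first repeated value gives a zero factor. The sum is over partial maps with $\phi(b)<b$, which we view as sets of *arrows*. Write $h_\phi(M)$ for the sum of $\prod_{ab\in E(F)}M_{x_ax_b}$ over all maps $x$ that respect the arrows. Define $h_\phi(B)$ likewise.

**Lemma A.1** (Unsigned bound). *For a suitable order of the vertices,*
$$\sum_{x:[v]\to V}\ \prod_{ab\in E(F^\circ)}B_{x_ax_b}\prod_b\big(1+\eta^{-2}\nu_b(x)\big)\le C^vn^j.$$

*Proof.* List the components consecutively. Start each with its cycle in cyclic order, or with any vertex if it is a tree. Continue so that each further vertex has exactly one earlier neighbor. We sum from the last vertex to the first, with bounds that are uniform in the earlier images.

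A vertex attached by one edge contributes at most $3+2\eta^{-2}v/(np)\le4$. The first vertex of a tree contributes at most $n+\eta^{-2}v\le2n$. A tree on $k$ vertices thus contributes at most $4^kn$, which is at most $C^k$ if $k>\ell$.

It remains to bound a cycle of length $c$ by $C^c$. Over its vertices, write
$$\prod_b(1+\eta^{-2}\nu_b)=1+\sum_b\eta^{-2}\nu_b\prod_{b'>b}(1+\eta^{-2}\nu_{b'}).$$
The first term contributes at most $4^c$ by (10). In the term indexed by $b$, bound the closing edge by $2/(np)$ and sum out the vertices after $b$. Then split $\nu_b$ into indicators $\mathbf 1\{x_a=x_b\}$. The remaining path sum is at most $3^c$ if $a$ lies in an earlier component, and at most $2\cdot3^c/p$ if $a$ lies on the cycle. The term is therefore at most
$$C^c\,\frac{\eta^{-2}}{np}\Big(v+\frac{2c}p\Big)\le c\,C^c,$$
by (2). Sum over $b$ and adjust $C$. □

**Lemma A.2** (Cancellation at low degrees). *If $g\le v/60$, then $|h(F)|\le C^vn^j\eta^{v/100}$.*

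*Proof.* A *handle* is either a leaf or a pair of adjacent vertices of degree $2$. Its edges are the edges incident to its vertices. Let $n_1$ and $n_2$ count the two kinds of handles.

The degrees that are at least $3$ sum to at most $3(n_1+2g)$. Hence
$$v/2\le|E(F)|\le n_2+4n_1+6g,$$
so there are at least $v/10$ handles. A handle has at most three edges, and an edge belongs to at most four handles. We can thus choose at least $v/100$ pairwise edge-disjoint handles. Vertices of different chosen handles are distinct and nonadjacent.

Fix $\phi$. All but at most $2|\phi|$ chosen handles have no vertex touched by an arrow. Summing over the vertices of such a handle produces a factor $(M\mathbf 1)_x$ or $(M^3)_{xy}$. By (2) and (3),
$$|(M\mathbf 1)_x|\le\eta\,(B\mathbf 1)_x,\qquad |(M^3)_{xy}|\le\frac{3\mu}{np}\le\frac\eta n\le\eta\,(B^3)_{xy}.$$
Therefore $|h_\phi(M)|\le\eta^{v/100-2|\phi|}h_\phi(B)$. Sum over $\phi$, bound the edges outside $F^\circ$ by $1$, and apply Lemma A.1. □

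**Lemma A.3** (Small trees). *Let $T$ be the union of the small trees of $F$, and let $R\subseteq V$ have at most $v$ elements. Then*
$$\Big|\sum_{x:V(T)\to V\setminus R\text{ injective}}\ \prod_{ab\in E(T)}M_{x_ax_b}\Big|\le C^v\big(\eta\sqrt{nv}\big)^j.$$

*Proof.* Let $M'$ be the restriction of $M$ to $V\setminus R$, and apply (11) to $T$. Give an arrow weight $\ell$ if it stays inside one tree, and weight $v$ otherwise. Let $w(\phi)$ be the product of the weights. Since $\sum_\phi1/w(\phi)\le3^v$, it suffices to prove the stated bound for each $w(\phi)|h_\phi(M')|$.

This quantity factors over the components of the multigraph obtained by identifying the ends of each arrow. Consider a component with $f$ edges, formed from $i$ trees by $i-1+c$ arrows. It has $c$ edges outside a spanning tree. If $c\ge1$, its factor in $h_\phi(M')$ has absolute value at most $3^fn(np)^{-c}$.

If $c=0$, we claim the bound $C^f(n^{1/3}+v)$. For a single edge, the factor is $\mathbf 1_R^\top M\mathbf 1_R-2\cdot\mathbf 1_R^\top M\mathbf 1$, which is at most $v$ in absolute value. For a larger tree, sum out two leaves. This produces $d_xd_y$, where $d=M'\mathbf 1$. Using $|d_xd_y|\le(d_x^2+d_y^2)/2$ bounds the factor by
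$$3^f\|d\|_2^2\le3^f(2n^{1/3}+2\mu^2v),$$
as claimed.

Now include the weights. For $i=1$, we get at most
$$C^f\max\{n^{1/3}+v,\ \ell/p\}\le C^f\eta\sqrt{nv}.$$
For $i\ge2$, at least $i-1$ arrows have weight $v$, and every arrow has weight at most $\eta^2np$. Also, $n^{1/3}+v\le\eta^2n$. Whether or not $c=0$, we get at most
$$C^f\eta^2nv^{i-1}=C^f\eta^2(nv)^{i/2}(v/n)^{i/2-1}\le C^f\big(\eta\sqrt{nv}\big)^i.$$
Multiplying over the components proves the lemma. □

*Proof of Lemma 2.7.* Put $c_1=\varepsilon^2/3200$, so that $n^{2c_1}=\eta^{-1/100}$. We bound the terms of (9) in two cases.

*Case 1: $j+g\le c_1v$.* There are at most $(3v)^{v+g}$ patterns. Lemma A.2 gives
$$\Sigma_{v,j,g}\le(C\lambda)^{2v}n^{2(j+g)}\eta^{v/50}\le\big(C\lambda^2\eta^{1/100}\big)^v.$$
For each $v$, this case contains at most $v^2$ pairs $(j,g)$.

*Case 2: $j+g>c_1v$.* Let $F'$ be $F$ with its small trees removed. Let $u(F)$ be the sum of $\prod_{ab\in E(F')}B_{x_ax_b}$ over injections of $V(F')$ into $V$. Fixing the images of $F'$ and applying Lemma A.3 gives
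$$|h(F)|\le C^v(\eta\sqrt{nv})^j\,u(F).$$
We bound one factor of $u(F)^2$ uniformly and the other on average. Lemma A.1, applied to $F'$, gives
$$u(F)\le C^{v+g}(np)^{-g}.$$

For the average, first choose the skeleton. It can be oriented with all out-degrees at most $1$ and at least $j$ of them zero, so there are at most $2^vv^{v-j}$ choices. For any injection $x$ of at most $v$ vertices,
$$\sum_{a<b}B_{x_ax_b}\le\mu v+v^2/n\le\eta^2pv.$$
Summing over the choices of the other $g$ edges therefore contributes at most $(\eta^2pv)^g/g!\le3^v(\eta^2p)^g$. Another application of Lemma A.1 yields
$$\sum_Fu(F)\le C^vv^{v-j}(\eta^2p)^g.$$
Substituting into (9),
$$\Sigma_{v,j,g}\le(C\lambda)^{v+g}\,v^{-v}n^{g-j}\,(\eta^2nv)^j\,(np)^{-g}\,v^{v-j}(\eta^2p)^g=(C\lambda)^{v+g}\eta^{2(j+g)}.$$
In the present case this is at most $(C\lambda\eta^{c_1})^v(C\lambda\eta)^{j+g}$.

Since $\lambda=O(\log n)$ and $\eta$ is a fixed negative power of $n$, the bounds in both cases sum to $n^{-\Omega(1)}$. □
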